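# How much the order of the arcs can reduce stalling under first-eligible network simplex rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Cunningham's least recently considered (LRC) rule runs cyclically through an array of the $N$ arcs and pivots on every eligible arc it meets. With strongly feasible bases it makes at most $kN$ consecutive degenerate pivots, where $k$ is the number of degenerate basic arcs. We ask how far this bound falls if the array is well ordered, or if the rule may change between passes among $p$ arrays fixed without knowledge of the costs.

For large $k$, $4k\le N\le (k+1)(k+2)$ and $p\le 2^{k/4000}$, we construct a network on which any $p$ arrays can be forced to make $\Omega(kN/p+k^2\log(N/k))$ consecutive degenerate pivots. The next array may be chosen from the reduced costs of all eligible arcs seen so far, and for random choices the bound holds in expectation. Conversely, there always exist $p$ arrays whose use in rotation gives $O(N\lceil k/p\rceil+k^2\log N)$ for all costs simultaneously. In the part of the above range where $N\ge k^{1+\varepsilon}$, the answer is therefore $\Theta(kN/p+k^2\log k)$.

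*Keywords:* Network simplex algorithm; Degenerate pivot; Stalling; LRC rule; Lower bound.

## 1 Introduction

Strongly feasible bases keep the network simplex algorithm from cycling [6], but they allow exponentially long runs of degenerate pivots [7]. Cunningham [7] showed that suitable entering rules prevent such stalling. One of them, LRC, stores the $N$ arcs in an array and always takes the next eligible arc. It makes at most $kN$ consecutive degenerate pivots when the basis has $k$ degenerate arcs. Goldfarb, Hao and Kai [10] obtained $k(k+1)/2$ with other entering rules. Ahuja, Orlin, Sharma and Sokkalingam [2] obtained $k$ with the help of a negative cost augmenting cycle. Linear bounds that use a given improving direction are now known for general linear programs [12, 4].

Aghababazadeh and Rostamy-Malkhalifeh [1] view anti-stalling rules as choices of an order for the array. They group the arcs by the component of their tail, rebuild the array at each stage, and claim the bound $k$ without an augmenting cycle. That claim fails (Example 3.1). Their viewpoint nevertheless raises a precise question: how much can be gained from ordering and reordering the array alone?

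We answer this question for rules that, like LRC, pivot on every eligible arc they meet. The rule has $p$ arrays that do not depend on the costs, and it selects one before each pass. For large $k$, $4k\le N\le(k+1)(k+2)$ and $p\le2^{k/4000}$, Theorem 5.2 gives the lower bound
$$\Omega\big(kN/p+k^2\log(N/k)\big)$$
on the worst-case expected number of consecutive degenerate pivots. The selection may use random bits and everything observed about eligible arcs. If it may use all the costs, the bound loses only a factor $\log(2p)$. The case $p=1$ shows that no order improves Cunningham's bound by more than a constant factor.

Theorem 6.3 shows that the grouping of [1], with suitable orders inside the groups, achieves $O(N\lceil k/p\rceil+k^2\log N)$. This matches the lower bound when $N\ge k^{1+\varepsilon}$. On complete digraphs the best single array thus gives $\Theta(k^3)$, while about $k/\log k$ arrays are necessary and sufficient for $O(k^2\log k)$.

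The closest earlier lower bounds concern the order of relaxations in the Bellman–Ford algorithm. They are due to Eppstein [9], Hu and Kozma [11], and Atalig et al. [3]. From them we take the idea of hiding a path that the given order traverses slowly. Their bounds count the arcs examined, whether or not a label changes. Here examining an arc is free and only pivots count, and the two measures behave differently as $p$ grows. Disser et al. [8] give lower bounds for classes of rules with limited memory on general linear programs. We know of no earlier proof that $kN$ is tight for every order, and of no earlier bounds in terms of $p$.

## 2 Strongly feasible bases and array rules

We consider the uncapacitated minimum cost flow problem on a connected network with $N$ arcs, costs $c$ and a fixed root $0$. A basis is a spanning tree. A basic arc is *degenerate* if its flow is zero. A feasible basis is *strongly feasible* if all its degenerate arcs point towards the root. Leaving arcs are always chosen to preserve this property [6].

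Deleting the $k$ degenerate arcs splits the tree into $k+1$ *components*. Exactly one degenerate arc leaves each component other than that of the root. For a component $C$, let $S(C)$ be the set of nodes whose tree path to the root meets $C$.

The potentials $d$ are defined by $d(0)=0$ and the requirement that the *reduced cost*
$$r(u,v)=c(u,v)+d(v)-d(u)$$
vanish on basic arcs. An arc is *eligible* if its reduced cost is negative. The *stall* from a given basis is the sequence of degenerate pivots made before a nondegenerate pivot occurs or no eligible arc remains. We write $\log$ for $\log_2$.

**Array and pass.** An array is an ordering of all $N$ arcs. A pass examines the arcs in that order. Each arc that is eligible when examined enters the basis.

**Array rule.** An array rule has a *library* of $p$ arrays. It makes one pass after another and selects an array from the library before each pass. The library may depend on the network, the supplies and the starting basis. It is fixed before the costs are chosen. LRC is the case $p=1$.

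**Admissible selection.** A selection is admissible if its only information about the costs consists of the bases visited so far, the arcs eligible at those bases, and the exact reduced costs of those arcs. It may use random bits and unlimited memory and computation. Any sequence of arrays prescribed in advance is admissible.

## 3 The classical upper bound on consecutive degenerate pivots

The following properties are standard [7, 10]. We include the short proofs.

**Property 1.** *Let $e=(u,v)$ be eligible, with $u$ in component $C$. The pivot on $e$ is degenerate if and only if $v\notin S(C)$. In that case $e$ replaces the degenerate arc leaving $C$, the potentials on $S(C)$ fall by $|r(e)|$, and the other potentials do not change.*

**Proof.** The pivot cycle, oriented along $e$, climbs from $v$ to the nearest common ancestor of $u$ and $v$ and then descends to $u$. Degenerate arcs point upwards, so those that block the cycle are the ones on the descending part. There is such an arc exactly when $v\notin S(C)$. The one nearest to $u$ must leave, since otherwise it would point away from the root in the new tree. The change in the potentials follows. ∎

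**Property 2.** *During a stall the components are fixed and no potential increases. The change in potential is constant on each component and zero on the root component.*

This follows at once from Property 1.

**Property 3.** *Whatever arrays are used, all pivots of a stall occur in its first $k$ passes. Hence a stall has at most $kN$ pivots.*

**Proof.** Suppose that a pivot of the stall occurs after pass $k$. Let $T^*$ be the resulting basis and $d^*$ its potentials. At all earlier times $d\ge d^*$. Define the level of a component as the number of degenerate arcs on its path to the root in $T^*$.

We claim that after pass $i$ we have $d=d^*$ on all components of level at most $i$. This holds for $i=0$. Let $(u,v)$ be the arc of $T^*$ leaving a component of level $i$. Just after it is examined in pass $i$,
$$d(u)\le c(u,v)+d(v)=c(u,v)+d^*(v)=d^*(u).$$
The claim follows by Property 2. Thus $d=d^*$ after pass $k$, although the later pivot strictly lowers some potential. This is a contradiction. ∎

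**Example 3.1.** In its first stage, the rule of [1] goes through the components and enters the most violated arc out of each, provided that this arc ends in the root component. Theorem 6.3 and Section 6.3 of [1] assert that an entering arc never leaves again during the stall, which would give the bound $k$.

Let $(s,0)$ carry one unit of flow, and let $(1,s)$ and $(2,s)$ be degenerate basic arcs. These three arcs have cost $0$. Add arcs $(1,0)$ and $(2,0)$ of cost $-2$, and an arc $(1,2)$ of cost $-1$. Starting with node $1$, the rule enters $(1,0)$ and then $(2,0)$. Now $(1,2)$ is the only eligible arc, and it replaces $(1,0)$. With $j$ copies of the nodes $1,2$ there are $3j$ degenerate pivots, while $k=2j$.

## 4 The network for the lower bound

Throughout Sections 4 and 5, $k$ is sufficiently large and $4k\le N\le(k+1)(k+2)$. Put
$$m=\lfloor k/200\rfloor,\qquad L=30m,\qquad D=\min\{m,\lfloor (N-3k)/m\rfloor\},\qquad M=mD.$$
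Since $N-3k\ge N/4$, we have $M=\Omega(N)$ and $D\ge\max\{3,\sqrt{N/k}\}$.

The network has two parts. A *clock* releases a fall in potential slowly, whichever arrays are used. A bipartite graph, the *bulk*, turns every second tick of the clock into many pivots.

### 4.1 The nodes and arcs

There are $k+2$ nodes. Node $s$ supplies one unit, the root $0$ demands one unit, and all other supplies are zero. The starting basis consists of $(s,0)$ and the $k$ degenerate arcs $(v,s)$ for $v\ne 0,s$. It is strongly feasible.

The clock has nodes $a_0,\dots,a_L$ and arcs $(a_0,0)$ and $(s,a_L)$. For $1\le i\le L$, *link* $i$ has three nodes $t_0,t_1,t_2$ of its own and the nine arcs
$$(a_i,t_\alpha),\qquad (t_{\alpha+1},t_\alpha),\qquad (t_\alpha,a_{i-1})\qquad(\alpha\in\mathbb Z_3).$$

The bulk is a simple $D$-regular bipartite graph on two further node sets $U$ and $W$ of size $m$. Its $M$ arcs are directed from $U$ to $W$. Three more nodes $x,y,z$ have the arcs

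- $(x,u)$ and $(u,z)$ for $u\in U$;
- $(w,x)$ and $(w,y)$ for $w\in W$;
- $(y,a_i)$ and $(z,a_i)$ for $0\le i\le L$.

We have named $122m+4\le k$ nodes besides $0$ and $s$, and $k+334m+5+M\le N$ arcs. Add arbitrary arcs, without loops or parallel arcs, until there are $N$.

### 4.2 The costs

The costs depend on four choices, to be made in Section 5.

1. A *setting* $\alpha\in\mathbb Z_3$ for each link.
2. A positive integer *spacing* $\lambda$. Put $J=\lfloor L/(2\lambda)\rfloor$ and $v_j=a_{(j-1)\lambda}$ for $1\le j\le 2J+1$.
3. A bulk arc $(h,g)$, called the *trigger*. Let $E$ be the set of bulk arcs that meet neither $h$ nor $g$.
4. A set $F\subseteq E$, with distinct costs from $\{1,\dots,M\}$.

Put $\Delta=M+1$ and $K=L\Delta$. The arcs in the following table are called *open*.

| Open arcs | Cost |
|---|---|
| arcs of the starting basis | $0$ |
| $(a_0,0)$ | $-K$ |
| $(s,a_L)$ | $K-1$ |
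| the path $a_i,t_{\alpha+2},t_{\alpha+1},t_\alpha,a_{i-1}$ in link $i$ with setting $\alpha$ | $0$ |
| $(z,v_j)$ for odd $j\le 2J$, and $(y,v_j)$ for even $j\le2J$ | $K-j\Delta$ |
| $(h,g)$, $(g,y)$, $(x,h)$ | $0$ |
| $(u,z)$ for $u\in U$, and $(w,x)$ for $w\in W\setminus\{g\}$ | $0$ |
| arcs of $F$ | as chosen |

Every other arc is *closed* and has cost $K$. All costs are integers of size $O(kN)$, and only $(a_0,0)$ has negative cost. All arcs leaving the root are closed, so there is no negative directed cycle.

The open arcs of the links, followed by $(a_0,0)$, form a path from $a_L$ to the root through all clock nodes. We call it the *clock path*. A clock node is *active* if its potential is $-K$.

**Lemma 4.1.** *Under any succession of passes the following hold.*

1. *No closed arc is eligible during the stall.*
2. *Node $a_0$ becomes active when $(a_0,0)$ is first examined. Every other clock node has potential $0$ until its arc on the clock path is examined while the head of that arc is active. It then becomes active.*
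3. *The stall ends with a nondegenerate pivot, after $a_L$ has become active.*

**Proof.** During the stall all tree arcs point to the root, so $d(v)$ is the cost of a simple directed path and is at least $-K$. Property 2 gives $d(v)\le0$. This proves (1).

A clock node has exactly two open outgoing arcs, namely its arc to $s$ and its arc on the clock path. Statement (2) follows by induction along that path.

Suppose that an eligible arc with tail outside $\{0,s\}$ gave a nondegenerate pivot. By Property 1 it would close a negative directed cycle, which is impossible. The only open nonbasic arc with tail in $\{0,s\}$ is $(s,a_L)$. It is eligible exactly when $a_L$ is active, and its pivot is nondegenerate. Together with (2), this proves (3). ∎

### 4.3 The pivots between two ticks

For $1\le j\le 2J$, *phase* $j$ is the time between the activations of $v_j$ and $v_{j+1}$. A phase is *long* if it contains four complete passes.

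Let $\sigma,\tau$ be arrays of the library, possibly equal. Define an ordering $\sigma*\tau$ of $E$ as follows. First come the arcs that follow the trigger in $\sigma$, in the order of $\sigma$. Then come the remaining arcs, in the order of $\tau$. An arc of $F$ is a *record* of $\sigma*\tau$ if it is cheaper than every earlier arc of $F$ with the same tail. Let $R$ be the least number of records over all pairs $\sigma,\tau$.

**Lemma 4.2.** *If $j$ is even and phases $j-1$ and $j$ are both long, then phase $j$ contains at least $R$ pivots.*

**Proof.** During any phase $i$, the nodes of $U\cup W\cup\{x,y,z\}$ have potential at least $-i\Delta$. Indeed, the tree path of such a node uses arcs of nonnegative cost until it reaches $s$ or takes an arc from $y$ or $z$ to some $v_l$. The cost of that arc plus $d(v_l)$ equals $-l\Delta$ if $l\le i$, and is nonnegative otherwise. In the same way, $d(g)$ is either $0$ or $-l\Delta$ for an even $l\le i$.

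The four complete passes of phase $j-1$ ensure in turn that $z$, all of $U$, $x$, and all of $W\setminus\{g\}$ have potential $-(j-1)\Delta$. At that point $d(g)\ge-(j-2)\Delta$, and the arcs of $F$ have positive cost. Each of the listed nodes therefore has only one open outgoing arc of reduced cost zero. So at the end of the phase the tree contains
$$(z,v_{j-1}),\qquad (u,z)\ \ (u\in U),\qquad (x,h),\qquad (w,x)\ \ (w\in W\setminus\{g\}).$$

In phase $j$ this part of the tree stays unchanged until the trigger enters, because no other arc out of the listed nodes is eligible. The trigger is eligible only when $d(g)<-(j-1)\Delta$, which means $d(g)=-j\Delta$. Node $y$ reaches this potential by the end of the first complete pass, and $g$ by the end of the second. The trigger enters by the end of the third. Let $\sigma$ be the array in use when it enters, and let $\tau$ be the array of the next pass.

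The pivot on the trigger lowers $h$, $x$ and $W\setminus\{g\}$ to $-j\Delta$ simultaneously, and they stay there for the rest of the phase. The nodes of $U\setminus\{h\}$ are children of $z$ and are not affected by this pivot. For the rest of the phase, each such node $u$ satisfies
$$d(u)=-j\Delta+\min\big(\{\Delta\}\cup\{c(e): e\in F \text{ leaves } u \text{ and has been examined since the trigger entered}\}\big).$$
After the trigger enters, the arcs of $F$ are first examined in the order $\sigma*\tau$, all within the phase. Their costs are below $\Delta$, so every record enters. ∎

## 5 The lower bound for every library

We first choose the bulk costs so that all arrays of the library have many records at once. The exchange step below is the trading-cycle argument familiar from [14].

**Lemma 5.1.** *For every library $\sigma_1,\dots,\sigma_p$ with $p\le2^{k/4000}$, the trigger, the set $F$ and its costs can be chosen so that*
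$$R=\Omega\big(N/p+k\log(N/k)\big).$$

**Proof.** We give two constructions and use the better one.

*First construction: $R\ge M/(2p)$ when $p\le m/4$.* Let the arrays take turns for $\lfloor (M-1)/p\rfloor$ rounds. In its turn, an array claims its last unclaimed bulk arc. At least one bulk arc is never claimed, and we take it as the trigger. In each array the trigger precedes all arcs claimed by that array.

Discard the claimed arcs that meet $h$ or $g$. There are at most $2D-2$ of them. This leaves disjoint sets $F_1,\dots,F_p\subseteq E$ such that $F_i$ follows the trigger in $\sigma_i$ and
$$|F_i|\ge M/p-2D\ge M/(2p).$$
Among all families with these properties, choose one that minimizes
$$\sum_i\sum_{e\in F_i}(\text{position of } e \text{ in }\sigma_i),$$
and let $F$ be its union.

For $e\in F_i$ and $f\in F$, write $e\to f$ if $f$ lies strictly between the trigger and $e$ in $\sigma_i$. Suppose this relation has a simple cycle. For each step $e\to f$ of the cycle, move $f$ to the set that contained $e$. The sets keep their sizes, remain disjoint, and still follow the trigger in their arrays. The sum of positions decreases, which is a contradiction.

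The relation is therefore acyclic, and we can assign distinct costs with $c(e)<c(f)$ whenever $e\to f$. Every arc of $F_i$ is then a record of $\sigma_i*\tau$, for every $\tau$.

*Second construction: $R\ge\frac12(m-1)\ln D$.* Take any trigger, put $F=E$, and assign the costs $1,\dots,|E|$ in uniformly random order. Each of the $m-1$ tails has at least $D-1$ arcs in $E$.

Fix $\sigma$ and $\tau$. The $i$th arc with a given tail is a record with probability $1/i$. These events are independent for one tail [13], and different tails are independent. The expected number $\mu$ of records is at least $(m-1)\ln D$. By Chernoff's bound, there are fewer than $\mu/2$ records with probability at most
$$e^{-\mu/8}\le e^{-(m-1)/8}<p^{-2}.$$
Some assignment therefore works for all $p^2$ pairs.

Finally, if $p>m/4$ then $M/p<4m$, so the second construction alone gives the stated bound. ∎

**Theorem 5.2.** *Let $k$ be sufficiently large, $4k\le N\le(k+1)(k+2)$ and $1\le p\le 2^{k/4000}$. Put*
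$$\Phi=kN/p+k^2\log(N/k).$$
*For the network and starting basis of Section 4.1, and for every library of $p$ arrays, the following hold.*

*(a) For every admissible selection there are costs for which the expected length of the stall is $\Omega(\Phi)$.*

*(b) There are costs for which every succession of arrays from the library gives a stall of length $\Omega(\Phi/\log(2p))$.*

*The implied constants are absolute, the costs are integers of size $O(kN)$, and the stall ends with a nondegenerate pivot.*

**Proof.** Fix the trigger, $F$ and its costs by Lemma 5.1, so that $mR=\Omega(\Phi)$. It remains to choose the spacing and the settings.

Say that a link with setting $\alpha$ *stops* an array if $(t_{\alpha+1},t_\alpha)$ comes last in that array among the three arcs of the link's triangle. For each array, exactly one setting of a given link stops it. Lemma 4.1(2) gives the following.

(∗) *If $a_{i-1}$ becomes active during a pass whose array is stopped by link $i$, then $a_i$ becomes active in a later pass.*

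Indeed, in that pass $(t_{\alpha+2},t_{\alpha+1})$ is examined before $t_{\alpha+1}$ can become active. Note also that a phase is long if it ends at least five passes after the pass in which it begins.

(a) Take $\lambda=15$, so that $J=m$. Choose the settings independently and uniformly at random. Call link $i$ *successful* if it stops the array in use when $a_{i-1}$ becomes active.

Before that moment, no arc of links $i,i+1,\dots,L$ has been basic or eligible. By admissibility, the array in use is determined by the random bits of the rule and the settings of links $1,\dots,i-1$. Conditional on these, link $i$ is successful with probability exactly $1/3$. The successes are therefore independent.

A binomial variable with parameters $15$ and $1/3$ is at least $5$ with probability greater than $1/2$. By (∗), for each even $j\le 2m$, phases $j-1$ and $j$ are both long with probability at least $1/4$. Lemma 4.2 shows that the stall has expected length at least $mR/4$. Some fixed choice of the settings attains at least this expectation.

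(b) Let $\rho=\lfloor\log_{3/2}p\rfloor+1$, so that $\rho\le2\log(2p)\le m$. Divide the clock, starting at $a_0$, into segments of $\rho$ consecutive links. Set any leftover links arbitrarily. Within a segment, set each link to stop at least a third of the arrays that the earlier links of the segment do not stop.

Since $(2/3)^\rho p<1$, every array is stopped by some link of each segment. By (∗), the two ends of a segment never become active in the same pass. With $\lambda=5\rho$, all phases are therefore long, and
$$J=\lfloor3m/\rho\rfloor\ge 2m/\rho\ge m/\log(2p).$$
Lemma 4.2 gives at least $JR$ pivots. ∎

## 6 The grouped orders that meet the lower bound

### 6.1 The arrays

Fix $p$ orderings $\pi_1,\dots,\pi_p$ of the arcs, called *master orders*. At the start of a stall, group the arcs by the component of their tail, as in [1]. A pass of the *grouped rule* visits the $k+1$ groups one after another, in any order. Within each group it examines the arcs in the current master order and enters every eligible arc it meets. Successive passes use $\pi_1,\pi_2,\dots,\pi_p,\pi_1,\dots$.

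If the order of the groups is kept fixed, this is an array rule that uses $p$ arrays in rotation.

We shall take random master orders. The difficulty is that the costs may be chosen after these orders, so one choice of orders must work for all cost vectors. Two lemmas prepare the proof.

**Lemma 6.1.** *Let $r$ denote the reduced costs at the start of a visit to a group. If $e$ enters during the visit, in a pivot of the stall, then $r(e)<r(f)$ for every arc $f$ examined earlier in the visit.*

**Proof.** Let $C$ be the component visited. By Property 1, the set $S=S(C)$ does not change during the visit. Its potentials fall by a common amount $\eta\ge0$, which never decreases, and the other potentials are fixed.

Just after $f$ is examined we have $r(f)\ge-\eta$. If the head of $f$ is outside $S$, this holds because its current reduced cost is $r(f)+\eta$. If the head is in $S$, then $r(f)\ge0$, since otherwise a nondegenerate pivot would have ended the stall. The head of $e$ is outside $S$, so $e$ enters only if $r(e)<-\eta$ at that time. ∎

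The second lemma is Chow's argument for threshold functions [5].

**Lemma 6.2.** *Let $(\ell_i)_{i\in I}$ be finitely many linear forms. Among the sets $X=\{i:\ell_i(\xi)<0\}$, as the point $\xi$ varies, each is determined by the form $\sum_{i\in X}\ell_i$.*

**Proof.** Suppose $X$ and $X'$ have the same sum, and let $\xi$ be a point defining $X$. Then $\sum_{X\setminus X'}\ell_i(\xi)=\sum_{X'\setminus X}\ell_i(\xi)$. The right side is nonnegative, and every term on the left is negative. Hence $X\subseteq X'$, and equality follows by symmetry. ∎

### 6.2 The number of consecutive degenerate pivots

**Theorem 6.3.** *Fix a rooted network with $N\ge2$ arcs and an integer $p\ge1$. Choose the master orders independently and uniformly at random. With probability at least $1-2^{-N}$, the following holds simultaneously for all supplies, costs and strongly feasible starting bases. If the basis has $k$ degenerate arcs, the grouped rule stalls for at most*
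$$72N\lceil k/p\rceil+194\,k^2\log N$$
*pivots.*

**Proof.** Assume $k\ge1$, and put $q=\min\{p,k\}$ and $P=qk$. By Property 3, the stall is covered by $\lceil k/p\rceil$ *blocks* of $q$ passes, each using $\pi_1,\dots,\pi_q$. The root group yields no degenerate pivot. So only $P$ visits in a block matter, one for each pair of a pass and a non-root component.

Fix the tree at the start of a block, together with its set of degenerate arcs. There are at most $3^N$ such *marked trees*. A marked tree determines $k$ and the groups. The orders used in its $P$ visits are independent and uniform.

*Step 1: windows.* Number the positions in a visit $1,2,\dots$, and let $I_i$ be the set of those in $[2^i,2^{i+1})$. For each $i\ge1$ with $I_i\neq\emptyset$, the visit has a *window* with *front* $I_{i-1}$ and *back* $I_i$. The back is at most two thirds of the window. Every position except the first lies in the back of exactly one window.

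Fix a parity and keep only the windows whose index $i$ has that parity. Within a visit they are disjoint. Their total number $Q$ is at most $P\log N$. Condition on the set of arcs in each window. The orders inside the windows remain independent and uniform. This is a form of the double sampling method of [15].

An *incidence* is a pair $(\omega,e)$ consisting of a window and an arc in it. For any fixed set of $n$ incidences,
$$\Pr[\text{all } n \text{ lie in the backs of their windows}]\le(2/3)^n. \tag{1}$$

*Step 2: the set of incidences defined by a run.* Consider a run of the block, with any costs. Number the visits $\nu=1,\dots,P$ in time order. If the stall ends early, complete the list with idle visits that leave the last basis of the stall unchanged.

Let $r_\nu$ be the reduced costs at the start of visit $\nu$. For a window $\omega$ of that visit, let $\theta_\omega$ be the least value of $r_\nu$ in its front. Put
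$$X=\{(\omega,e):r_\nu(e)<\theta_\omega\},$$
where $\nu$ is the visit containing $\omega$. All members of $X$ lie in backs. By Lemma 6.1, $X$ contains the incidence of every pivot of the stall made in the back of one of these windows.

*Step 3: there are few candidates for $X$.* The *history* of a run lists, for each visit, the degenerate arc leaving the visited component at the end of that visit. There are at most $N^P$ histories. The marked tree and the history determine the order of the visits and the tree at the start of each. In particular, they determine the set $S_\nu=S(C)$ for the component $C$ of visit $\nu$.

Let $\delta_\nu$ be the total fall in potential on $S_\nu$ during visit $\nu$. For an arc $e=(u,v)$ in a window $\omega$ of visit $\nu$,
$$r_\nu(e)-\theta_\omega=r_1(e)-\theta_\omega+\sum_{\mu<\nu}\big(\mathbf 1[u\in S_\mu]-\mathbf 1[v\in S_\mu]\big)\delta_\mu. \tag{2}$$

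For a fixed history, regard the right side of (2) as a linear form in $N+Q+P$ free variables $r_1(e)$, $\theta_\omega$ and $\delta_\mu$. Call a set of incidences a *candidate* if, for some history and at some point, it is exactly the set whose forms are negative. Then $X$ is a candidate. The family of candidates depends on the marked tree and on the sets of arcs in the windows. It does not depend on the orders inside the windows.

For a fixed history, Lemma 6.2 says that a candidate of size $n$ is determined by the sum of its forms. In this sum:

- the coefficients of the $r_1(e)$ are nonnegative integers with total $n$;
- the coefficients of the $-\theta_\omega$ are nonnegative integers with total $n$;
- the coefficient of each $\delta_\mu$ is an integer between $-n$ and $n$.

The number of vectors in $\mathbb Z_{\ge0}^H$ with total $n$ is at most $16^H(16/15)^n$, as one sees by evaluating the generating function $(1-t)^{-H}$ at $t=15/16$. Also, the inequality $t\le \exp(t-1)$ with $t=(2n+1)/(32P)$ gives
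$$(2n+1)^P\le(32P)^P\exp(n/16)\le(32P)^P(16/15)^n.$$
Using $Q\le P\log N$ and $P\le N^2$, we find that the number of candidates of size $n$ is at most
$$N^P\,16^{N+Q}\,(32P)^P\,(16/15)^{3n}\le 2^{4N+12P\log N}(16/15)^{3n}. \tag{3}$$

*Step 4: the union bound.* We have $(16/15)^3(2/3)<5/6<2^{-1/4}$. Put $n_0=36N+48P\log N$. By (1) and (3), the probability that some candidate of size at least $n_0$ lies entirely in backs is at most
$$2^{4N+12P\log N}\sum_{n\ge n_0}(5/6)^n\le 6\cdot2^{-5N}.$$
Summing over the two parities and all marked trees gives at most $12(3/32)^N\le2^{-N}$.

Outside this event, every run of every block has fewer than $n_0$ pivots in the backs of each parity. It has at most $P$ pivots in first positions. A block therefore has at most $72N+97P\log N$ pivots. There are $\lceil k/p\rceil$ blocks, and $P\lceil k/p\rceil\le2k^2$. ∎

### 6.3 The optimal bound for $p$ arrays

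For a network with given supplies and a strongly feasible basis, choose a library of $p$ arrays and an admissible selection to minimize the expected length of the stall under the worst costs. Let $\Lambda(k,N,p)$ be the largest value of this optimum over all such instances with $N$ arcs and $k$ degenerate basic arcs.

**Corollary 6.4.** *Let $k$ be sufficiently large and $4k\le N\le(k+1)(k+2)$. Then $\Lambda(k,N,1)=\Theta(kN)$. If moreover $N\ge k^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and $1\le p\le2^{k/4000}$, then*
$$\Lambda(k,N,p)=\Theta\big(kN/p+k^2\log k\big),$$
*with constants depending only on $\varepsilon$.*

**Proof.** The lower bounds are Theorem 5.2(a). The first upper bound is Property 3. The second is Theorem 6.3 with a fixed order of the groups, since $N\lceil k/p\rceil\le kN/p+N$ and $N=O(k^2)$. ∎

## 7 Conclusion

For $4k\le N\le(k+1)(k+2)$, no single cost-independent order of the arcs improves the worst-case LRC bound $kN$ by more than a constant factor. Changing the order between passes does help. When also $N\ge k^{1+\varepsilon}$, a library of $p$ arrays divides the worst stall by $p$, up to constants, until it reaches $\Theta(k^2\log k)$. Under admissible selection it then falls no further, even with $2^{k/4000}$ arrays. Smaller bounds, such as those of [10] and [2], must therefore come from rules outside this class.

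Two questions remain. For $N=k^{1+o(1)}$, the second terms of our bounds are $k^2\log(N/k)$ and $k^2\log N$, and we do not know the exact order for every $p$. Also, the master orders of Theorem 6.3 come from a random choice, and we have no explicit construction.
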